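# Accurate Evaluation versus Good Decisions: Sharp Limits of Class-Blind Estimators in Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline policy learning usually estimates the value of each policy and maximizes the estimate over a policy class. Liu et al. (2026) seek better learned policies by clipping inverse propensity weights to reduce each policy's mean squared error (MSE). We determine how much any change of estimator can achieve if the estimator does not depend on the class. For bounded rewards, known propensities and two treatments, we compare root MSE and expected suboptimality with their minimax values for the same design, and take the worst ratios over designs, policies and classes. Suppose that classes have at most $K$ policies, the sample size is $N\ge K^3$, and propensities may be as small as $1/N$. For every $a$ above a universal constant, the best learning ratio compatible with evaluation ratio $a$ has order $\max\{K/a^2,K^{1/3}\}$. Minimax MSE therefore forces a ratio of order at least $K$, which is already achieved without clipping. For classes of Natarajan dimension $d\le N$ and overlap $\eta$, the best learning ratio is $\min\{d^{1/2}\eta^{-1/6},d^{3/8}N^{1/8}\}$, up to a factor of order $\sqrt{\log N}$. The upper bounds come from randomly rounding a sequence of clipped estimates. The hard classes are constrained subclasses of linear policies.

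## 1. Introduction

Hospitals, retailers and public agencies use past records to decide who should receive which treatment. The common procedure has two steps. An estimator assigns a value to each policy, and an optimizer selects the highest value within a class that encodes budgets, functional form or other constraints. Typically, only the optimizer sees the class.

When some treatments are rare, the doubly robust (DR) estimator has high variance. Liu et al. (2026) respond with the Optimized Clipped Doubly Robust (OCDR) estimator. It gives each policy the clipping threshold that minimizes an empirical bound on that policy's MSE, by a formula that is the same for every class. They bound the suboptimality of the learned policy by a worst-case evaluation error.

Comparing policies can be much easier than evaluating them, because shared errors cancel. One would therefore like a guarantee in terms of the difficulty of the learning problem itself. We ask how close OCDR, or any replacement for it, can come to such a guarantee.

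A toy example shows the obstacle. Suppose all candidates treat about half of a group in which treatment is rarely observed. They differ there only on negligible sets, and their real differences lie in a well-explored group. Evaluation needs the rare observations. Selection should ignore them, since one lucky observation can promote an inferior candidate. For a second class, whose members differ throughout the rare group, the same observations are essential. An estimator that never sees the class must serve both.

### 1.1. Main Results and Contributions

We measure an estimator by its worst ratio to minimax root MSE (the *evaluation ratio* $A$) and its worst ratio to minimax expected suboptimality (the *learning ratio* $B$). Rewards are bounded and propensities are known. Lower bounds are for two treatments, and upper bounds hold for any number.

(a) **A lower bound for all class-blind estimators.** Theorem 1 allows the estimator to be nonlinear, randomized and informed of the covariate distribution. For classes of $K$ policies, with $N\ge K^3$ and $\eta\le 1/N$, it gives
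$$B\cdot\min\{A,B\}^2\gtrsim K.$$
In contrast, one clipping threshold chosen from the design and the class has ratio $O(\sqrt{\log K})$.

(b) **A matching estimator.** Theorem 2 attains this trade-off up to universal constants. For classes of bounded Natarajan dimension, it attains the trade-off at every sample size and overlap level, up to a logarithmic factor in $B$.

(c) **Consequences for optimized clipping.** We prove that OCDR has minimax root MSE up to a universal constant on every design. When $\eta\le d/\sqrt N$, this accuracy forces its learning ratio on classes of dimension $d\le N$ to be at least of order $\min\{\sqrt{d/\eta},\sqrt N\}$. Unclipped DR achieves that order up to a logarithm.

The lower bounds are worst cases over classes. We do not claim them for the unconstrained linear class, and they do not contradict the upper bound of Liu et al.

### 1.2. Related Work

*Clipping and minimax policy learning.* OCDR builds on the SWITCH estimator of Wang et al. (2017). Ma et al. (2022) prove that a Switch estimator is minimax for evaluation in multi-armed bandits. Our Proposition 1 is a standard two-point bound in the same spirit. Kitagawa and Tetenov (2018), Athey and Wager (2021) and Jin et al. (2025) give lower bounds for learning. Those bounds apply to all learners, so they do not measure the cost of hiding the class from the estimator. The closest question is that of Xiao et al. (2021), who show that per-arm indices are nearly minimax in bandits with given sample counts. We find a polynomial loss when treatments are random and policies share observations.

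*Rankings and rounding.* Chernoff (1954) observed that minimax regret decisions depend on the available alternatives. Empirical optimization is also known to fail on some classes that are learnable under a fixed distribution (see Benedek and Itai 1991). Our hard classes use the familiar device of perturbing a rule on small sets, and our chain of small steps recalls Luce (1956). The estimator combines Lepski's comparison of successive bias levels, used for policy evaluation by Su et al. (2020), with randomly shifted rounding (Saks and Zhou 1999, Impagliazzo et al. 2022). Our contribution is the lower bound and the resulting sharp trade-off.

## 2. Preliminaries on Evaluation and Learning

### 2.1. Data and Designs

Fix a sample size $N$, a number of treatments $J\ge2$ and an overlap level $0<\eta\le1/J$. A *design* consists of a covariate space $\mathcal X$, a distribution $\mathbb P_X$ and known propensities $e(\xi,j)\ge\eta$. We observe i.i.d. triples $(X^s,D_s,Y_s)$, $s\in[N]$, with $X^s\sim\mathbb P_X$ and $D_s\sim e(X^s,\cdot)$. The *reward law* is an arbitrary conditional distribution of $Y_s\in[0,1]$ given $(X^s,D_s)$, with mean $\mu$.

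A policy $g:\mathcal X\to[J]$ has value $\Psi(g)=\mathbb E[\mu(X,g(X))]$. Its suboptimality in a class $\mathcal G$ is $\mathcal L(g,\mathcal G)=\sup_{\mathcal G}\Psi-\Psi(g)$. Classes are fixed before the data are drawn, and suprema over them are assumed measurable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2. Class-Blind Estimators and Performance Metrics

**Definition 1.** A *class-blind estimator* uses the data, the design and an independent random seed to assign a number $\widehat\Psi(g)$ to every policy. Given $\mathcal G$, its learner returns a maximizer $\widehat g$ of $\widehat\Psi$ over $\mathcal G$. Ties are broken by a total order that does not depend on $\mathcal G$.

The estimator may be tuned to the size or dimension of the class. Pessimistic scores that depend on the class only in this way are included.

For a fixed design, let $\mathcal E^*(g)$ be the minimax root MSE for estimating $\Psi(g)$. Let $\mathcal L^*(\mathcal G)$ be the minimax expected suboptimality for selecting a member of $\mathcal G$. In both, the maximum is over reward laws, and procedures may be randomized and may know the design.

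**Definition 2.** The *evaluation ratio* $A$ and the *learning ratio* $B$ are the smallest numbers such that
$$\|\widehat\Psi(g)-\Psi(g)\|_2\le A\,\mathcal E^*(g),\qquad \mathbb E\,\mathcal L(\widehat g,\mathcal G)\le B\,\mathcal L^*(\mathcal G)$$
for all designs, reward laws, policies and admissible classes. We write $B_d$ when the admissible classes are those of Natarajan dimension at most $d\ge1$. We write $B_{[K]}$ when they are those with at most $K\ge3$ members.

All three ratios are at least 1. Put $\ell=d\log(2NJ^2)$. By Natarajan's lemma, a class of dimension at most $d$ has at most $\exp(\ell)$ restrictions to any $2N$ points (Shalev-Shwartz and Ben-David 2014, Lemma 29.4).

### 2.3. Benchmarks from Reweighting-Based Methods

Let $w_g(\xi)=1/e(\xi,g(\xi))$ and $I_s=\mathbf 1\{D_s=g(X^s)\}$. Fix any function $\widehat\mu$ with values in $[0,1]$, and define
$$S_g(\tau)=\sum_{s=1}^N\Big[\widehat\mu(X^s,g(X^s))+I_s\,w_g(X^s)\,\mathbf 1\{w_g(X^s)\le\tau\}\,\big(Y_s-\widehat\mu(X^s,D_s)\big)\Big].$$
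The clipped estimator is $S_g(\tau)/N$, and DR is the case $\tau=1/\eta$. With $N_g(\tau)=\#\{s:w_g(X^s)>\tau\}$, OCDR uses a minimizer $\widehat\tau\in[0,1/\eta]$ of
$$Q_g(\tau)=N_g(\tau)^2+2\sum_{s=1}^N I_s\,w_g(X^s)^2\,\mathbf 1\{w_g(X^s)\le\tau\}.$$

For $E\subseteq\mathcal X$, let $R(g,E)$ be the positive solution of
$$N\,\mathbb E[\min\{w_g(X),R\}\mathbf 1_E(X)]=R^2,$$
or zero if $E$ is null. Set
$$R(g)=R(g,\mathcal X),\qquad R(\mathcal G)=\sup_{g,g'\in\mathcal G}R(g,\{g\ne g'\}).$$

**Proposition 1.** *We have $\mathcal E^*(g)\ge R(g)/(20N)$ and $\mathcal L^*(\mathcal G)\ge R(\mathcal G)/(20N)$. Every member of $\mathcal G$ has suboptimality at most $20\sqrt N\,\mathcal L^*(\mathcal G)$.*

A learning ratio of order $\sqrt N$ can thus be achieved without looking at the data.

**Proposition 2.**

*(a) OCDR has $A\lesssim1$. This remains true if $\widehat\mu$ is fitted on half of the sample and OCDR is computed on the other half.*

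*(b) DR has $B_d\lesssim\min\{\sqrt{\ell/\eta},\sqrt N\}$ and $B_{[K]}\lesssim K$.*

*(c) On a class of dimension at most $d$, maximizing $S_g(\tau)$ at the class-dependent threshold $\tau=R(\mathcal G)/\sqrt\ell$ gives expected suboptimality $\lesssim\sqrt\ell\,\mathcal L^*(\mathcal G)$. For at most $K$ policies, the same holds with $\log K$ in place of $\ell$.*

## 3. Limits of Class-Blind Learning: Lower Bound and Construction

For a real parameter $m\in[1,N]$, define
$$W_m=\min\Big\{\frac1\eta,\frac Nm\Big\},\qquad \alpha(m)=\min\Big\{\sqrt m,\frac{m}{\eta\sqrt N}\Big\},$$
$$\beta_d(m)=\frac{d^{3/2}\sqrt{W_m}}{m},\qquad \beta_{[K]}(m)=\frac{\min\{K,\sqrt{W_m}\}}{m}.$$

**Theorem 1.** *Let $J=2$. There is a universal $c\in(0,1]$ such that every class-blind estimator satisfies*
$$\frac{B}{\beta(m)}+\min\Big\{\frac{B}{\sqrt m},\frac{A}{\alpha(m)}\Big\}\ge c \tag{1}$$
*in each of the following cases:*

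*(i) $(B,\beta)=(B_d,\beta_d)$ and $d\le m\le N$;*

*(ii) $(B,\beta)=(B_{[K]},\beta_{[K]})$ and $1\le m\le N$.*

We describe the construction here and complete the proof in Appendix B. In case (ii), put $d=1$.

**Step 1: The design.** Label the treatments 0 and 1, and let
$$w=\max\{2,W_m\},\qquad q=\frac{mw}{4N}\le\frac12,\qquad L=\Big\lceil\frac md\Big\rceil+1\le\frac{3m}d,\qquad u=\frac q{64L}.$$
Let $n=\lceil2^{14}m\sqrt{dw}\rceil$ in case (i) and $n=\lceil2^{14}mK\rceil$ in case (ii). The covariate space has three parts:

- a rare group $\mathcal U$ of $n$ points, each of mass $q/n$, with $e(\xi,1)=1/w$;
- a well-explored group $\mathcal V$ of $8L$ ordered points, each of mass $u$, with $e(\xi,1)=1/2$;
- one point with the remaining mass and $e(\xi,1)=1/2$.

All propensities are at least $\eta$. The hard reward laws are noiseless and indexed by $r\in\{0,1\}^{\mathcal U}$. Treatment 0 always pays $1/2$. Treatment 1 pays $r_\xi$ on $\mathcal U$ and 1 elsewhere.

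**Step 2: The policies.** For $z\in\{0,1\}^{\mathcal U}$, let $g_{z,t}$ treat exactly the points of $\mathcal U$ with $z_\xi=1$ and the first $t$ points of $\mathcal V$. With one-hot covariates, these are linear policies. Their values are
$$\Psi(g_{z,t})=\frac12+\frac qn\sum_{\xi\in\mathcal U}z_\xi\Big(r_\xi-\frac12\Big)+\frac{ut}2. \tag{2}$$
We use pairs containing the reference policy $\bar g=g_{0,8L}$. For $t\in[2L]$, we also use the local classes
$$\mathcal G_{z,t}=\{g_{z,t}\}\cup\{g_{z',t-1}:\|z'-z\|_1\le d\}.$$
Each local class has dimension at most $d$. Indeed, a shattered subset of $\mathcal U$ has at most $d$ points. The only other point of disagreement is treated by just one member, so it lies in no shattered set of size two.

**Step 3: A cycle.** A good learner ranks $g_{z,t}$ first in $\mathcal G_{z,t}$. Changing $d$ coordinates of $z$ while lowering $t$ must therefore lower a policy's rank. But the data reveal only about $m$ coordinates of $r$. About $m/d$ such changes turn a poor policy into one that the data cannot distinguish from a good policy. The poor policy should rank below $\bar g$ and the good one above it, which no total order permits.

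## 4. A Matching Estimator: The Rounded Clipping Cascade

Fix $m\in[1,N]$ and let $\bar k=\lceil\log_2W_m\rceil$. For $0\le k\le\bar k$, define
$$T_k(g)=S_g(2^k)-S_g(2^{k-1}),\qquad n_k(g)=N_g(2^{k-1})-N_g(2^k).$$
Let $\overline T_k(g)$ be the projection of $T_k(g)$ onto $[-2n_k(g),2n_k(g)]$, and set
$$Z_k(g)=S_g(0)+\sum_{i=0}^k\overline T_i(g).$$
Thus $Z_k$ is the sum clipped at $2^k$, with each range of weights limited by the number of individuals in that range.

**Definition 3 (Rounded Clipping Cascade).** Let $H_k=m2^k$. Draw independent shifts $\omega_k$ uniformly from $[0,H_k)$, common to all policies. Start from $F_{-1}(g)=0$, and for $k=0,\dots,\bar k$ do the following.

1. Find the cell $[a,a+H_k)$ of the grid $\omega_k+H_k\mathbb Z$ that contains $Z_k(g)$.
2. Let $P_k(g)$ be the projection of $F_{k-1}(g)$ onto $[a,a+H_k]$.
3. With $\gamma_k=2^{-k}/H_k$ and the logistic function $\sigma$, set
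$$F_k(g)=(1-\gamma_k)P_k(g)+\gamma_k\big(a+H_k\,\sigma(F_{k-1}(g))\big).$$

The estimator is $\widehat\Psi(g)=F_{\bar k}(g)/N$.

The third operation only breaks ties. Large weights determine a coarse cell, and smaller weights determine the order within it. A single large weight is unlikely to move a policy across a random cell boundary. The estimator does not use $\mathbb P_X$.

Write $v=N\Psi$, and let $\operatorname{osc}$ denote the supremum minus the infimum over $\mathcal G$.

**Proposition 3.** *Condition on the data and fix $0\le k_0\le\bar k$. Every policy satisfies*
$$|F_{\bar k}(g)-v(g)|\le2+H_{k_0}+\max_{k\ge k_0}|Z_k(g)-v(g)|. \tag{3}$$
*With $\epsilon_k=\operatorname{osc}(Z_k-v)$, the learner satisfies*
$$N\,\mathbb E_\omega\mathcal L(\widehat g,\mathcal G)\le H_{k_0}+\epsilon_{k_0}+\sum_{k>k_0}\min\Big\{1,\frac{\epsilon_k}{H_k}\Big\}\min\{\epsilon_k,\operatorname{osc}v\}. \tag{4}$$

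An error $\epsilon_k$ at a high threshold therefore costs at most $\epsilon_k^2/H_k$.

## 5. Statistical Properties and the Optimal Trade-off

**Theorem 2.** *For every $J\ge2$ and $m\in[1,N]$, the cascade satisfies*
$$A\lesssim\max\{1,\alpha(m)\},\qquad B_d\lesssim\sqrt m+\min\Big\{1,\frac\ell m\Big\}\sqrt{\ell W_m},\qquad B_{[K]}\lesssim\sqrt m+\frac Km.$$

For finite classes, Theorems 1 and 2 match without logarithms.

**Corollary 1.** *Let $J=2$, $N\ge K^3$ and $\eta\le1/N$. Every class-blind estimator satisfies $B_{[K]}\min\{A,B_{[K]}\}^2\gtrsim K$. For every $a$ above a universal constant, including $a=\infty$,*
$$\inf\{B_{[K]}:A\le a\}\asymp\max\{K/a^2,\;K^{1/3}\}.$$

In this regime, the methods compare as follows.

| Method | Learning ratio on $K$ policies |
|---|---|
| Any class-blind estimator with $A=O(1)$, including OCDR | $\Omega(K)$ |
| Unclipped DR | $O(K)$ |
| Best class-blind estimator | $\Theta(K^{1/3})$ |
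| One threshold chosen for the class | $O(\sqrt{\log K})$ |

In particular, an estimator with the optimal learning ratio must have, on some design and policy, an MSE that exceeds the minimax MSE by a factor of order at least $K^{2/3}$.

**Corollary 2.** *Let $J=2$ and $d\le N$. Put $\Gamma(x)=\min\{x^{1/2}\eta^{-1/6},\,x^{3/8}N^{1/8}\}$.*

*(a) Every class-blind estimator has $B_d\gtrsim\Gamma(d)$, and some cascade has $B_d\lesssim\Gamma(\ell)$.*

*(b) If $\eta\le d/\sqrt N$, every class-blind estimator has $B_d\gtrsim A^{-3}\min\{\sqrt{d/\eta},\sqrt N\}$.*

*(c) For every class-blind estimator with ratios $(A,B_d)$, some cascade has evaluation ratio $\lesssim A$ and learning ratio $\lesssim B_d\log^{3/2}(8N)$.*

For example, take $d=1$ and $\eta=1/N$. OCDR then has learning ratio of order $\sqrt N$, the same worst-case order as ignoring the data. The best class-blind estimator has ratio $N^{1/8}$, up to a logarithm.

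## 6. Concluding Remarks

Optimized clipping solves the evaluation problem up to a constant. Under weak overlap, that accuracy is incompatible with the best learning guarantee across classes. Accepting a larger MSE reduces the loss polynomially, and using the class in the estimator reduces it to a logarithmic factor.

These results concern expected suboptimality and exact maximization. We have not studied how to maximize the cascade efficiently. Adapting the Heaviside composite formulation of Liu et al. to it is a natural next step.

---

# Appendices

## A. Proofs of Statements in Section 2

The function $\phi(\tau)=N\mathbb E[\min\{w_g,\tau\}\mathbf 1_E]$ is nondecreasing, and $\phi(\tau)/\tau$ is nonincreasing. Hence $R(g,E)$ is well defined, and $\phi(\tau)\le R\max\{R,\tau\}$ whenever $R\ge R(g,E)$. For such $R$,
$$N\mathbb E[w_g;\,w_g\le\tau,E]\le R\max\{R,\tau\},\qquad N\mathbb P(w_g>\tau,E)\le R\max\{R/\tau,1\}. \tag{5}$$
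Also $N\mathbb P(E)=\phi(1)\le R\max\{R,1\}$. This gives $R(g)\ge\sqrt N$ and, for $R=R(\mathcal G)$,
$$\operatorname{osc}v\le\min\{N,\,R\max\{R,1\}\}\le R\sqrt N. \tag{6}$$
Again with $R=R(\mathcal G)$, define
$$b(\tau)=2\sup_{g,g'\in\mathcal G}N\mathbb P(w_g>\tau,\ g\ne g')\le2R\max\{R/\tau,1\}.$$

The next three lemmas are proved in Appendix E.

**Lemma 1.** *If $U$ is a sum of independent variables in $[0,M]$, then $\mathbb P(U>2\mathbb EU+M\kappa)\le\exp(-\kappa)$ for all $\kappa\ge0$.*

**Lemma 2.** *For each $g$ there is a random variable $\Xi$ with $\|\Xi\|_2\le3R(g)$ such that $|S_g(\tau)-v(g)|\le\Xi+N_g(\tau)$ for all $\tau\in[0,R(g)]$.*

**Lemma 3.** *Suppose $\mathcal G$ has at most $\Pi\ge3$ restrictions to any $2N$ points. Let $R=R(\mathcal G)$ and $\tau,\kappa\ge1$. With probability at least $1-3\Pi\exp(-\kappa)$,*
$$\operatorname{osc}\big(S_\bullet(\tau)-v\big)\lesssim R\sqrt\kappa+\tau\kappa+b(\tau).$$
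*The $L^2$ norm of the left side obeys the same bound with $\kappa=\log\Pi$.*

### A.1. Proof of Proposition 1

Let $R=R(g,E)>0$ and $a(\xi)=\frac14\min\{1,w_g(\xi)/R\}\mathbf 1_E(\xi)$, so that $\mathbb Ea=R/(4N)$. Consider two Bernoulli reward laws with means $\frac12\pm a(\xi)$ at $(\xi,g(\xi))$ and $\frac12$ elsewhere.

For $a\le1/4$, the Bernoulli divergence is $2a\log\frac{1+2a}{1-2a}\le9a^2$. The divergence between the two samples is therefore at most
$$9N\mathbb E[a^2/w_g]\le\frac{9\phi(R)}{16R^2}=\frac9{16}.$$
By Pinsker's inequality, their total variation distance is below $0.6$.

If $E=\{g\ne g'\}$ with $g,g'\in\mathcal G$, the two suboptimalities of any policy sum to $\mathbb Ea$. If $E=\mathcal X$, the two absolute errors of any estimate sum to at least $\mathbb Ea$. In either case the larger risk is at least $0.2\,\mathbb Ea=R/(20N)$. The last assertion follows from (6). ∎

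### A.2. Proof of Proposition 2

(a) Let $R=R(g)$ and $G=\sum_sI_s\mathbf 1\{w_g(X^s)>R\}$. Since $Q_g$ is constant beyond $1/\eta$, we have $Q_g(\widehat\tau)\le Q_g(R)$. Thus $N_g(\min\{\widehat\tau,R\})\le Q_g(R)^{1/2}$.

Apply Lemma 2 at $\min\{\widehat\tau,R\}$, and the Cauchy–Schwarz inequality to the terms with weights in $(R,\widehat\tau]$. This gives
$$|S_g(\widehat\tau)-v(g)|\le\Xi+Q_g(R)^{1/2}+\big(G\,Q_g(R)\big)^{1/2}.$$
By (5), $\mathbb EN_g(R)\le R$ and $\mathbb EG\le1$. The sum in $Q_g(R)$ has mean at most $R^2$ and terms at most $R^2$. Lemma 1 gives $\|G\|_2\lesssim1$ and $\|Q_g(R)\|_2\lesssim R^2$. The right side therefore has $L^2$ norm $\lesssim R$, and Proposition 1 applies. For sample splitting, condition on $\widehat\mu$ and note that $R(g)$ is nondecreasing in the sample size.

(b) Let $R=R(\mathcal G)$. By (6) we may assume $R\ge1$. A maximizer of $S_\bullet(\tau)$ has $N\mathcal L\le\operatorname{osc}(S_\bullet(\tau)-v)$. Since $b(1/\eta)=0$, Lemma 3 and (6) give
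$$N\mathbb E\mathcal L\lesssim\min\{R^2,\ R\sqrt\ell+\ell/\eta\}\lesssim R\sqrt{\ell/\eta}.$$
For $K$ policies, apply Lemma 3 at $\tau=R$. In the difference between any policy and a fixed member of the class, the terms with weights above $R$ have expected absolute sum at most $b(R)\le2R$. Hence $N\mathbb E\mathcal L\lesssim R\log K+KR$. Proposition 1 gives both claims.

(c) If $R\le\sqrt\ell$, use (6). Otherwise $\tau\ge1$, and Lemma 3 gives $N\mathbb E\mathcal L\lesssim R\sqrt\ell+\tau\ell+R^2/\tau\lesssim R\sqrt\ell$. The finite case is the same with $\Pi=K$. ∎

## B. Proof of Theorem 1

We may assume $B<\infty$. Let $\mathcal F$ be generated by the data and the seed. The estimator and its tie rule define an $\mathcal F$-measurable strict total order $\succ$.

**Step 1: Local comparisons.** Fix $r,z,t$. Consider an admissible subclass of $\mathcal G_{z,t}$ that contains $g_{z,t}$ and $g_{z,t-1}$.

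Choose between these two policies by the sign of the inverse propensity weighted estimate of their difference. The expected loss within the pair is at most the standard deviation of that estimate, which is at most $2\sqrt{u/N}$ under every reward law. Every other member has value within $dq/n$ of $g_{z,t-1}$. So the subclass has
$$\mathcal L^*\le2\sqrt{u/N}+dq/n.$$

Since $n\ge128dL$, equation (2) shows that $g_{z,t}$ beats every other member by at least $u/4$. Also $Nu\ge dw/768$. The probability that $g_{z,t}$ is not ranked first is therefore at most
$$\pi:=\frac{4B}u\Big(2\sqrt{\frac uN}+\frac{dq}n\Big)\lesssim B\Big(\frac1{\sqrt{dw}}+\frac mn\Big).$$
In both cases, the choice of $n$ gives
$$L\pi\lesssim B/\beta(m). \tag{7}$$

**Step 2: Comparisons with the reference.** Fix $r$ and a policy $g=g_{z,t}$ with $|\Psi(g)-\Psi(\bar g)|\ge q/32$. Inverse propensity weighting gives
$$\mathcal L^*(\{g,\bar g\})\le\sqrt{\frac{3wq}N}\le\frac{4q}{\sqrt m},$$
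$$\max\{\mathcal E^*(g),\mathcal E^*(\bar g)\}^2\le\frac{qw+2}N=q^2\Big(\frac4m+\frac{32N}{m^2w^2}\Big)\le\frac{36q^2}{\alpha(m)^2}.$$
Misordering the pair costs at least $q/32$. It also requires one of the two estimates to err by at least $q/64$. By Markov's inequality, its probability is at most
$$\pi':=\min\{128B/\sqrt m,\ 768A/\alpha(m)\}.$$

**Step 3: A coupling.** Draw $r$ uniformly, and then draw the data. Independently, for each $\xi\in\mathcal U$, draw a fair bit $\zeta_\xi$ and a uniform time $\lambda_\xi\in(0,1)$.

Let $O$ be the set of points of $\mathcal U$ observed with treatment 1, and let $h=|O|$. Since $\mathbb Eh\le Nq/w=m/4$, we have $\mathbb P(h\le m)\ge3/4$. For $\theta\in[0,1]$, define
$$z(\theta)_\xi=\begin{cases}r_\xi&\text{if }\lambda_\xi\le\theta,\\ \zeta_\xi&\text{otherwise,}\end{cases}\qquad \widetilde z(\theta)_\xi=\begin{cases}r_\xi&\text{if }\lambda_\xi\le\theta\text{ and }\xi\in O,\\ \zeta_\xi&\text{otherwise.}\end{cases}$$
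Given $\mathcal F$, the bits $r_\xi$ outside $O$ are independent and fair. Hence
$$\text{for each fixed }\theta,\ z(\theta)\text{ and }\widetilde z(\theta)\text{ have the same law given }\mathcal F. \tag{8}$$

Given $r$, the vector $z(\theta)$ is independent of $\mathcal F$. Steps 1 and 2 thus apply to it by conditioning, and (8) transfers the resulting bounds on rankings to $\widetilde z(\theta)$.

For $z=z(\theta)$, the middle term of (2) has mean $\theta q/4$ and variance at most $q^2/(4n)$. By Chebyshev's inequality, it is within $q/64$ of its mean with probability at least $15/16$. Moreover, $\Psi(\bar g)=\frac12+\frac q{16}$, and $ut/2\le q/64$ for $t\le2L$. For all $t,t'\in[2L]$, it follows that
$$\mathbb P\big(g_{\widetilde z(0),t}\succ\bar g\big)+\mathbb P\big(\bar g\succ g_{\widetilde z(1/2),t'}\big)\le\tfrac18+2\pi'. \tag{9}$$

**Step 4: The path.** Order $O$ by increasing $\lambda_\xi$. Let $\widetilde z_j$ agree with $r$ on the first $j$ points and with $\zeta$ elsewhere. Then $\widetilde z_0=\widetilde z(0)$ and $\widetilde z_{j^*}=\widetilde z(1/2)$, where $j^*=\#\{\xi\in O:\lambda_\xi\le1/2\}$.

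Independently, draw $\rho$ uniformly from $[d]$ and $t_0$ uniformly from $\{L+1,\dots,2L\}$. Put
$$j_0=0,\qquad j_i=\min\{j^*,\rho+(i-1)d\}\ \ (1\le i\le L),\qquad f_i=g_{\widetilde z_{j_i},\,t_0-i}.$$
Then $f_{i+1}\in\mathcal G_{\widetilde z_{j_i},\,t_0-i}$. When $h\le m$, we also have $j_L=j^*$.

Call step $i$ *bad* if $f_{i+1}\succ f_i$. The cycle $\bar g\succ f_0\succ\dots\succ f_L\succ\bar g$ is impossible, so (9) yields
$$\tfrac34\le\tfrac18+2\pi'+\mathbb P(h\le m\text{ and some step is bad}). \tag{10}$$
By (7), it suffices to show that the last probability is $\lesssim L\pi$.

**Step 5: Bad steps in case (i).** Let $\varphi(z)$ be the fraction of $t\in[2L]$ for which $g_{z,t}$ is not first in $\mathcal G_{z,t}$. Step 1 and (8) give $\mathbb E\varphi(\widetilde z(\theta))\le\pi$ for every $\theta$.

Given $\mathcal F$, the times $(\lambda_\xi)_{\xi\in O}$ cut $[0,1]$ into $h+1$ intervals. Their lengths have mean $1/(h+1)$ and are independent of the ordering. Hence
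$$\mathbb E\Big[\frac1{h+1}\sum_{j=0}^h\varphi(\widetilde z_j)\Big]=\int_0^1\mathbb E\varphi(\widetilde z(\theta))\,d\theta\le\pi. \tag{11}$$

The index $t_0-i$ is uniform on $L$ values in $[2L]$. Conditionally on everything except $t_0$, step $i$ is therefore bad with probability at most $2\varphi(\widetilde z_{j_i})$. Moreover,
$$\sum_{i<L}\varphi(\widetilde z_{j_i})\le\varphi(\widetilde z(0))+L\,\varphi(\widetilde z(1/2))+\sum_{j=1}^h\mathbf 1\{j\equiv\rho\bmod d\}\,\varphi(\widetilde z_j).$$
Average over $\rho$ and use (11). The probability in (10) is at most
$$2\pi\big(1+L+(m+1)/d\big)\le6L\pi.$$

**Step 6: Bad steps in case (ii).** Here $d=1$, so a step either leaves the vector unchanged or flips one coordinate. Step 5, applied to the classes $\{g_{z,t},g_{z,t-1}\}$, bounds the contribution of unchanged steps by $6L\pi$.

Write $z\oplus\xi$ for $z$ with coordinate $\xi$ flipped. For fixed $r,z,t$, let
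$$\mathcal B=\{\xi\in O:g_{z\oplus\xi,t-1}\succ g_{z,t}\}.$$
Independently draw $K-2$ uniform points of $\mathcal U$. Form the class consisting of $g_{z,t}$, $g_{z,t-1}$ and the corresponding policies $g_{z\oplus\xi,t-1}$. By Step 1, the drawn points meet $\mathcal B$ with probability at most $\pi$.

Given $\mathcal F$ with $h\le m$, we have $(K-2)|\mathcal B|\le n$. The conditional probability of meeting $\mathcal B$ is then at least $(K-2)|\mathcal B|/(2n)$. Thus
$$\mathbb E\big[|\mathcal B|;\,h\le m\big]\le\frac{2n\pi}{K-2}\lesssim m\pi. \tag{12}$$

Let $\varphi_\xi(z)$ be the fraction of $t\in[2L]$ with $g_{z\oplus\xi,t-1}\succ g_{z,t}$. Condition on $\mathcal F$ and on $\lambda_\xi=\theta\le1/2$, where $\xi\in O$. The vector just before $\xi$ is updated has the law of $\widetilde z(\theta)$ conditioned on $\lambda_\xi>\theta$, an event of probability at least $1/2$.

Averaging over $t_0$ costs another factor 2. On $\{h\le m\}$, the expected number of bad flips is therefore at most
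$$4\int_0^{1/2}\mathbb E\Big[\sum_{\xi\in O}\varphi_\xi(\widetilde z(\theta));\,h\le m\Big]d\theta\lesssim m\pi\le L\pi,$$
by (8) and (12). Inequality (10) now gives (1) in both cases. ∎

## C. Proof of Proposition 3

The value $F_k(g)$ lies in the interior of the cell containing $Z_k(g)$, and $|F_k-P_k|\le2^{-k}$. The projection $P_k$ lies between $F_{k-1}$ and $Z_k$. Hence $|F_{k_0}-v|\le H_{k_0}+|Z_{k_0}-v|$, and
$$|F_k-v|\le2^{-k}+\max\{|F_{k-1}-v|,\,|Z_k-v|\}.$$
Induction gives (3).

Let $\mathcal G_{\bar k+1}=\mathcal G$. Let $\mathcal G_k$ consist of the members of $\mathcal G_{k+1}$ in the highest cell that they occupy at level $k$. All maxima exist, because the scores depend on $g$ only through its values on the sample. Within a cell, $F_k$ is strictly increasing in $F_{k-1}$. Downward induction therefore shows that $\widehat g\in\mathcal G_k$ for every $k$.

Put $v_k=\sup_{\mathcal G_k}v$ and condition on the shifts above level $k$. Let $g^\circ$ maximize $Z_k$ over $\mathcal G_{k+1}$. It belongs to $\mathcal G_k$ and has $v(g^\circ)\ge v_{k+1}-\epsilon_k$. Thus
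$$v_{k+1}-v_k\le\min\{\epsilon_k,\operatorname{osc}v\}.$$
Every member of $\mathcal G_{k+1}$ at least as good as $g^\circ$ has $Z_k\ge Z_k(g^\circ)-\epsilon_k$. So $v_k=v_{k+1}$ unless a grid point lies in $(Z_k(g^\circ)-\epsilon_k,\,Z_k(g^\circ)]$. This has probability at most $\epsilon_k/H_k$.

Finally, $\widehat g\in\mathcal G_{k_0}$ implies $v(\widehat g)\ge v_{k_0+1}-H_{k_0}-\epsilon_{k_0}$. Summing over levels gives (4). ∎

## D. Proofs of Statements in Section 5

### D.1. Proof of Theorem 2

We start with two observations. First, given the covariates, $|T_k(g)|$ is bounded by a sum of independent variables in $[0,2^k]$ with total mean $n_k(g)$. Lemma 1 gives
$$\mathbb P\big(|T_k(g)-\overline T_k(g)|>2^k\kappa\ \big|\ X^1,\dots,X^N\big)\le\exp(-\kappa). \tag{13}$$

Second, either $2^{\bar k}\ge1/\eta$ or $H_{\bar k}\ge N$. In both cases $b(2^{\bar k})\le2H_{\bar k}$. Suppose that $\bar m\ge m$ and $R=R(\mathcal G)\ge\sqrt{\bar m}$, and choose
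$$k_0=\min\big\{\bar k,\ \lceil\log_2(R/\sqrt{\bar m})\rceil\big\}.$$
Then
$$2^{k_0}\le\frac{2R}{\sqrt{\bar m}},\qquad H_{k_0}+b(2^{k_0})\lesssim R\sqrt{\bar m},\qquad 2^k\ge\frac R{\sqrt{\bar m}}\ \text{ for }k_0<k\le\bar k. \tag{14}$$
The same statements hold with $R(g)$ and $\mathbb EN_g(\tau)$ in place of $R(\mathcal G)$ and $b(\tau)$. In each step below, Proposition 1 converts the final bound into the asserted ratio.

**Step 1: Evaluation.** Let $R=R(g)\ge\sqrt N$ and $k_1=\lfloor\log_2R\rfloor$. Levels above $k_1$ contribute at most $2N_g(2^{k_1})$ in absolute value to any $Z_k$. For every $k_0$, Lemma 2 therefore gives
$$\max_{k\ge k_0}|Z_k(g)-v(g)|\le\Xi+N_g(2^{k_0})+3N_g(2^{k_1})+\sum_{i\le\min\{k_1,\bar k\}}|T_i-\overline T_i|.$$
We have $\|N_g(\tau)\|_2\le\mathbb EN_g(\tau)+\sqrt N$ and $\mathbb EN_g(2^{k_1})\le2R$. By (13), the last sum has $L^2$ norm $\lesssim R$. Thus (3) yields
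$$\|F_{\bar k}(g)-v(g)\|_2\lesssim R+H_{k_0}+\mathbb EN_g(2^{k_0}).$$
Choosing $k_0$ as in (14), with $\bar m=m$, gives order $R\sqrt m$. Choosing $k_0=\bar k$ gives order $R+m/\eta\le R\big(1+m/(\eta\sqrt N)\big)$. The smaller of these proves the bound on $A$.

**Step 2: Classes of dimension $d$.** Let $R=R(\mathcal G)$ and $\bar m=\max\{m,\ell\}$. Note that $\sqrt{\bar m}$ is at most the expression claimed for $B_d$. By (6), we may assume $R\ge\sqrt{\bar m}$.

Apply Lemma 3 and (13) with $\kappa=3\ell$. Take a union bound over the at most $2N$ levels and, for (13), over the restrictions of $\mathcal G$ to the sample. Outside an event of probability at most $8N\exp(-2\ell)\le1/N$, every level satisfies
$$\epsilon_k\lesssim R\sqrt\ell+\ell2^k+b(2^k)\lesssim\ell2^k+R^22^{-k}.$$
The exceptional event contributes at most $1\le R$ to $N\mathbb E\mathcal L$.

Use (4) with the index in (14). Its first two terms are $\lesssim R\sqrt{\bar m}$. The levels $k>k_0$ with $\ell2^k\le R^22^{-k}$ contribute
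$$\lesssim\sum_{k>k_0}R^22^{-k}\lesssim R\sqrt{\bar m}.$$
By (6), each remaining level contributes
$$\lesssim\min\{1,\ell/m\}\min\{\ell2^k,R^2\}\le\min\{1,\ell/m\}\,R\sqrt{\ell2^k}.$$
These terms grow geometrically and $2^{\bar k}\le2W_m$. The bound on $B_d$ follows.

**Step 3: Classes of $K$ policies.** By (6), assume $R=R(\mathcal G)\ge\sqrt m$. Use (14) with $\bar m=m$, and now let $k_1=\lceil\log_2R\rceil\ge k_0$. For levels $k\le k_1$, Lemma 3 and (13) give
$$\|\epsilon_k\|_2\lesssim R\log K+b(2^k),\qquad b(2^k)\lesssim R^22^{-k}.$$

Fix $g_0\in\mathcal G$. Projection onto $[-a,a]$ is 1-Lipschitz both in the point and in $a$. For $k>k_1$, this implies $\epsilon_k\le\epsilon_{k_1}+2\max_gV_k(g)$, where
$$V_k(g)=\sum_{f\in\{g,g_0\}}\ \sum_{s:\,g(X^s)\ne g_0(X^s)}\mathbf 1\{2^{k_1}<w_f(X^s)\le2^k\}\big(w_f(X^s)\mathbf 1\{D_s=f(X^s)\}+2\big).$$
By (5), $\mathbb EV_k(g)\le6R$. By independence of the observations,
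$$\operatorname{Var}V_k(g)\lesssim\sum_{f\in\{g,g_0\}}N\mathbb E\big[w_f;\ 2^{k_1}<w_f\le2^k,\ g\ne g_0\big].$$
Since $\sum_{k:2^k\ge x}x2^{-k}\le2$, another use of (5) gives $\sum_{k>k_1}2^{-k}\,\mathbb EV_k(g)^2\lesssim R$.

Bound the maximum of the squares $V_k(g)^2$ by their sum. Then (4) and (14) give
$$N\mathbb E\mathcal L\le H_{k_0}+\mathbb E\epsilon_{k_0}+\sum_{k>k_0}\frac{\mathbb E\epsilon_k^2}{m2^k}\lesssim R\Big(\sqrt m+\log^2K+\frac Km\Big).$$
Finally, $\log^2K\lesssim K^{1/3}\le\sqrt m+K/m$. ∎

### D.2. Proof of Corollary 1

For $m\le K$, the assumptions give $\alpha(m)=\sqrt m$ and $\beta_{[K]}(m)=K/m$. Write $B=B_{[K]}$ and put $m=(2\min\{A,B\}/c)^2\ge1$.

If $m\le K$, then (1) gives $Bm\ge cK/2$. If $m>K$, the same inequality holds because $B\ge1$. Hence $B\min\{A,B\}^2\gtrsim K$, which implies the lower bound on the infimum.

For the upper bound, use Theorem 2 with $m=\min\{(a/C)^2,K^{2/3}\}$, where $C$ is the constant in its bound on $A$ and $a\ge C$. ∎

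### D.3. Proof of Corollary 2

(a) The value $m=\Gamma(d)^2$ lies in $[d,N]$ and satisfies $\beta_d(m)=\sqrt m$. So (1) gives $B_d\ge c\Gamma(d)/2$. If $\ell\le N$, apply Theorem 2 with $m=\Gamma(\ell)^2$. Otherwise $\Gamma(\ell)\ge\sqrt N$, and Proposition 1 suffices.

(b) For $m\ge d$, the assumption gives $\alpha(m)\ge\sqrt{m/d}$. Put $m=d(2A/c)^2$. If $m\le N$, then (1) gives
$$B_d\ge\frac c2\,\beta_d(m)\gtrsim A^{-3}\min\{\sqrt{d/\eta},\sqrt N\}.$$
If $m>N$, then $A^{-3}\sqrt N\lesssim\sqrt d\le\Gamma(d)$, and (a) applies.

(c) Assume $B_d<\infty$. The function $\psi(m)=\min\{B_d/\sqrt m,\,A/\alpha(m)\}$ is continuous and nonincreasing, and $\psi(1)\ge1$.

If $\psi(N)>c/2$, then $B_d\gtrsim\sqrt N$. The cascade with $m=1$ then suffices, by Proposition 1.

Otherwise choose $m$ with $\psi(m)=c/2$. Then $\alpha(m)\lesssim A$ and $\sqrt m\lesssim B_d$, so this cascade has evaluation ratio $\lesssim A$. There are two cases for its learning ratio.

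- If $m\ge d$, then (1) gives $\beta_d(m)\lesssim B_d$. The second term of the bound on $B_d$ in Theorem 2 is at most $(\ell/d)^{3/2}\beta_d(m)$.
- If $m<d$, then (1) at $d$ gives $B_d\gtrsim\min\{\sqrt{d/\eta},\sqrt N\}$. By Theorem 2 and Proposition 1, the cascade has ratio $\lesssim\min\{\sqrt{\ell/\eta},\sqrt N\}$.

Since $\ell/d=\log(8N)$, the claim follows in both cases. ∎

## E. Proofs of Auxiliary Lemmas

### E.1. Proof of Lemma 1

For $x\in[0,1]$, we have $\exp(x)\le1+2x$. Independence gives $\mathbb E\exp(U/M)\le\exp(2\mathbb EU/M)$. Apply Markov's inequality. ∎

### E.2. Proof of Lemma 2

Let $R=R(g)$, and let $\overline S(\tau)$ be the mean of $S_g(\tau)$ given the covariates. It is within $N_g(\tau)$ of $\sum_s\mu(X^s,g(X^s))$. Take
$$\Xi=\Big|\sum_s\mu(X^s,g(X^s))-v(g)\Big|+\sup_{\tau\le R}|S_g(\tau)-\overline S(\tau)|.$$
The first term has $L^2$ norm at most $\sqrt N\le R$.

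For the second term, condition on the covariates and order the observations by weight. The differences are then partial sums of independent centered variables. By (5), their total variance has expectation at most $R^2$. Doob's inequality bounds the $L^2$ norm of the supremum by $2R$. ∎

### E.3. Proof of Lemma 3

Fix $g_0\in\mathcal G$. Let $f$ range over the differences between the summands of $S_g(\tau)$ and $S_{g_0}(\tau)$, and write $f_s$ for its value on observation $s$. Each $f$ vanishes where $g=g_0$ and satisfies $|f|\le M:=2\tau$. By (5) and the bound on $N\mathbb P(E)$ following it,
$$N\mathbb Ef^2\le V:=6R\max\{R,\tau\}.$$
The bias $\mathbb ES_\bullet(\tau)-v$ has oscillation at most $b(\tau)$.

We control the fluctuations by offset symmetrization, as in Liang et al. (2015). Take an independent copy of the sample and put $\delta_s=f_s-f'_s$. Insert random signs and use $\cosh x\le\exp(x^2/2)$. For every $\lambda>0$, this gives
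$$\mathbb E\sup_f\exp\Big(\lambda\sum_s\delta_s-\frac{\lambda^2}2\sum_s\delta_s^2\Big)\le\Pi.$$
Now use $\delta_s^2/2\le f_s^2+f_s'^2$, Jensen's inequality over the copy, and Markov's inequality. With probability at least $1-\Pi\exp(-\kappa)$, all $f$ satisfy
$$\sum_s(f_s-\mathbb Ef)\le\lambda\Big(\sum_sf_s^2+N\mathbb Ef^2\Big)+\frac\kappa\lambda. \tag{15}$$

Applied to the functions $f^2$ with $\lambda=1/(2M^2)$, inequality (15) gives $\sum_sf_s^2\le3V+4M^2\kappa$. Apply it also to $f$ and $-f$ with $\lambda=\frac12\sqrt{\kappa/(V+M^2\kappa)}$. With probability at least $1-3\Pi\exp(-\kappa)$,
$$\sup_f\Big|\sum_s(f_s-\mathbb Ef)\Big|\le4\sqrt{\kappa V}+4M\kappa\lesssim R\sqrt\kappa+\tau\kappa.$$
The oscillation of $S_\bullet(\tau)-v$ is at most twice this supremum plus $b(\tau)$. Integrating the tail gives the $L^2$ bound. ∎
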